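\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Short Proofs of the Nonconvexity of Push-Forward Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models and fair predictors are subject to the constraints $f_\sharp P=Q$ and $f_\sharp P=f_\sharp Q$. De Lara, Deronzier, Gonz\'alez-Sanz and Foy proved one theorem on the convexity of each, and we give shorter proofs of both. The first theorem follows in one line from the parallelogram identity, by a classical argument. For the second, we show that the maps with $f_\sharp P=f_\sharp Q$ form a convex set exactly when the sets on which $P$ and $Q$ agree are closed under intersection. This criterion holds for all probability measures and replaces the original case analysis for finitely supported ones. We also prove that a nonempty transport constraint is convex only if its solution is almost everywhere unique, with no moment assumption. This answers a question of the same authors.
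\end{abstract}

\textbf{Keywords:} push-forward, convexity, transport maps, equalizing maps, ancillary events

\section{Introduction}

Prescribing the law of the output of a model usually destroys convexity. De Lara, Deronzier, Gonz\'alez-Sanz and Foy \cite{DDGF} made this precise for the \emph{transport maps} of generative modeling, defined by $f_\sharp P=Q$, and for the \emph{equalizing maps} of algorithmic fairness, defined by $f_\sharp P=f_\sharp Q$. Their results can be obtained from a single question: \emph{what does the midpoint of two admissible maps do?}

Two theorems of \cite{DDGF} concern these constraints, and we treat both. The \emph{nowhere-convexity theorem} \cite[Section 3.1]{DDGF} says that a convex set of maps with a prescribed finite second moment has at most one element up to null sets. It applies to transport maps when $Q$ has a finite second moment, and the authors ask whether this assumption is needed. The \emph{characterization theorem} \cite[Appendix A]{DDGF} gives three conditions on the weights of two finitely supported measures that together are equivalent to the convexity of the set of equalizing maps.

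The original proof of the first theorem uses the equality case of the Cauchy--Schwarz inequality and then discusses a proportionality constant. One identity suffices (Theorem~\ref{thm:sphere}). This is, however, the textbook proof that Hilbert spaces are strictly convex (see \cite{Clarkson}), and the view of measure-preserving maps as points on a sphere of $L^2$ is familiar from \cite{Brenier}. We claim no novelty for that argument and do not improve on it. Our contribution on transport maps is an elementary proof that needs no moment (Theorem~\ref{thm:transport}).

The new simplification concerns the characterization theorem. The only earlier proof that we know, the one in \cite{DDGF}, refutes convexity separately for each of the three conditions. For the converse, it computes the law of a general convex combination on a common refinement of two partitions. We keep its two-valued test functions, but use them once and look at a single level set of their midpoint. The converse becomes the fact that measurable functions form a vector space (Theorems~\ref{thm:criterion} and~\ref{thm:discrete}). The underlying viewpoint comes from statistics. An equalizing map is an \emph{ancillary statistic} for the model $\{P,Q\}$, and it is well known from the work of Basu \cite{Basu} that ancillary events need not form a $\sigma$-algebra; see also \cite{EF}. We are not aware of an earlier statement of Theorem~\ref{thm:transport} or of the convexity criterion in Theorem~\ref{thm:criterion}. No result of \cite{DDGF} is used in our proofs.

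\paragraph{Outline}
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the notation and recalls two facts on continuous measures.
\item Section~\ref{sec:shape} contains the proofs for transport maps (Section~\ref{sec:transport}) and for equalizing maps (Sections~\ref{sec:equalizing} and~\ref{sec:discrete}).
\item Section~\ref{sec:learning} records the consequences for convex losses.
\item Appendix~\ref{sec:redundant} shows that one condition of the characterization theorem is redundant.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and definitions}

Fix integers $d,p\geq1$. We write $\G$ for the vector space of Borel maps from $\R^d$ to $\R^p$, and $\Prob(\R^d)$ for the set of Borel probability measures on $\R^d$. The push-forward of a measure $\mu$ by $f$ is $f_\sharp\mu:=\mu\circ f^{-1}$, and its restriction to a Borel set $A$ is $\mu|_A:=\mu(\cdot\cap A)$. The set of maps in $\G$ equal to $f$ $P$-almost everywhere is $\{f\}_P$.

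An \emph{atom} of $\mu$ is a point $x$ with $\mu(\{x\})\neq0$. A finite measure has at most countably many atoms, and it is \emph{continuous} if it has none. Finally, $[n]:=\{1,\dots,n\}$.

\subsection{Push-forward calculus}

The following standard facts serve only for Theorem~\ref{thm:transport}, Corollary~\ref{cor:continuous} and Section~\ref{sec:learning}. Our proofs of the two theorems of \cite{DDGF} do not need them.

\begin{proposition}[splitting and moving continuous mass]\label{prop:calculus}
Let $\mu$ be a continuous finite signed Borel measure on $\R^d$.
\begin{itemize}
\item[(i)] For every Borel set $C$ and $s\in[0,1]$, some Borel set $A\subseteq C$ satisfies $\mu(A)=s\mu(C)$.
\item[(ii)] If $\mu$ is nonnegative and nonzero, and $\nu$ is a nonnegative Borel measure on $\R^p$ with the same total mass, then $h_\sharp\mu=\nu$ for some $h\in\G$.
\end{itemize}
\end{proposition}

\begin{proof}
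For each $k\geq1$ there is a Borel bijection $\phi_k:\R^k\to\R$ with Borel inverse \cite[Theorem 15.6]{Kechris}. The function $t\mapsto\mu(C\cap\{\phi_d\leq t\})$ is continuous, with limits $0$ and $\mu(C)$ at $-\infty$ and $+\infty$. The intermediate value theorem gives (i), the extreme values being attained by $\emptyset$ and $C$.

For (ii), normalize both masses to $1$. The distribution function $F$ of $(\phi_d)_\sharp\mu$ is continuous, so $F\circ\phi_d$ is uniform on $[0,1]$ under $\mu$. Take $h:=\phi_p^{-1}\circ q\circ F\circ\phi_d$, where $q$ is the quantile function of $(\phi_p)_\sharp\nu$ on $(0,1)$ and $q(0)=q(1):=0$.
\end{proof}

\section{The shape of push-forward constraints}\label{sec:shape}

\subsection{Transport maps}\label{sec:transport}

For $P\in\Prob(\R^d)$ and $Q\in\Prob(\R^p)$, set
\[
\T(P,Q):=\{f\in\G\mid f_\sharp P=Q\}.
\]
When $M:=\int\norm{y}^2\,\mathrm{d}Q(y)$ is finite, a change of variables shows that $\T(P,Q)$ is contained in
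\[
\T_{\norm{\cdot}^2}(P,Q):=\Big\{f\in\G \;\Big|\; \int\norm{f}^2\,\mathrm{d}P=M\Big\}.
\]

\begin{theorem}[nowhere convexity, \cite{DDGF}]\label{thm:sphere}
Suppose that $M<+\infty$. If $\F\subseteq\T_{\norm{\cdot}^2}(P,Q)$ is convex and $f\in\F$, then $\F\subseteq\{f\}_P$.
\end{theorem}

\begin{proof}
For $g\in\F$, the midpoint $(f+g)/2$ lies in $\F$, so
\[
\int\norm{f-g}^2\mathrm{d}P
=\int\Big(2\norm{f}^2+2\norm{g}^2-4\norm{\tfrac{f+g}{2}}^2\Big)\mathrm{d}P
=2M+2M-4M=0.\qedhere
\]
\end{proof}

The conclusion is written $\F=\{f\}_P$ in \cite{DDGF}. This equality must be read modulo null sets, since a set consisting of one function is convex. It holds literally when $\F$ is stable under modifications on $P$-null sets, as $\T(P,Q)$ is. Hence, for $M<+\infty$, the set $\T(P,Q)$ is empty, of the form $\{f\}_P$, or nonconvex. The same trichotomy holds for every $Q$.

\begin{theorem}[transport maps without moment assumption]\label{thm:transport}
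Let $P\in\Prob(\R^d)$ and $Q\in\Prob(\R^p)$. Let $N$ be the set of atoms of $P$, and $P_c:=P|_{\R^d\setminus N}$. If $\T(P,Q)$ is convex and $f\in\T(P,Q)$, then $f$ is constant $P_c$-almost everywhere and $\T(P,Q)=\{f\}_P$.
\end{theorem}

Off the atoms, we exchange two small pieces of mass and watch their midpoints leave a ball. This localizes the usual two-point example of nonconvexity \cite[Section 3.1]{DDGF}. On the atoms, a counting argument suffices.

\begin{proof}
Suppose that $f$ is not constant $P_c$-almost everywhere. Then the support of $f_\sharp P_c$ contains two points $a\neq b$. Let $U,V,W$ be the open balls of radius $\norm{a-b}/4$ centered at $a$, $b$ and $(a+b)/2$, respectively. They are pairwise disjoint. By Proposition~\ref{prop:calculus}(i), there are Borel sets $A\subseteq f^{-1}(U)\setminus N$ and $B\subseteq f^{-1}(V)\setminus N$ with $P(A)=P(B)>0$. By Proposition~\ref{prop:calculus}(ii), there is $h\in\G$, equal to $f$ outside $A\cup B$, such that
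\[
h_\sharp(P|_A)=f_\sharp(P|_B),\qquad h_\sharp(P|_B)=f_\sharp(P|_A).
\]
Thus $h\in\T(P,Q)$. At almost every point of $A\cup B$, one of $f,h$ takes its value in $U$ and the other in $V$, so their midpoint lies in $W$. Consequently,
\[
P\big(\tfrac{f+h}{2}\in U\big)=P\big(f^{-1}(U)\setminus A\big)=Q(U)-P(A)<Q(U),
\]
which contradicts convexity. This proves the first assertion.

Now let $g\in\T(P,Q)$ and $x\in N$. By convexity, every point of the segment $[f(x),g(x)]$ has $Q$-mass at least $P(\{x\})>0$. The segment is therefore finite, that is, $f(x)=g(x)$. Subtracting $f_\sharp(P|_N)=g_\sharp(P|_N)$ from $Q$ gives $g_\sharp P_c=f_\sharp P_c$. This measure is concentrated at one point, so $g=f$ also holds $P_c$-almost everywhere. Hence $\T(P,Q)\subseteq\{f\}_P$, and the reverse inclusion is clear.
\end{proof}

\begin{remark}[subsets do need a moment]
Theorem~\ref{thm:transport} does not extend to all convex subsets of $\T(P,Q)$. If $Q$ is the standard Cauchy law and $P=Q\otimes Q$, the classical stability of $Q$ shows that $\T(P,Q)$ contains the whole segment of maps $x\mapsto(1-t)x_1+tx_2$, $t\in[0,1]$.

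A finite first moment rules this out. Indeed, $\psi(y):=(1+\norm{y}^2)^{1/2}$ is strictly convex and is then $Q$-integrable. If $f$, $g$ and their midpoint lie in $\T(P,Q)$, the nonnegative function $\psi(f)+\psi(g)-2\psi(\frac{f+g}{2})$ has $P$-integral zero, so $g\in\{f\}_P$. No lower order suffices, as the Cauchy law has finite moments of every order in $(0,1)$.
\end{remark}

\subsection{Equalizing maps}\label{sec:equalizing}

For $P,Q\in\Prob(\R^d)$, set
\[
\E(P,Q):=\{f\in\G\mid f_\sharp P=f_\sharp Q\},\qquad
\D:=\{A\subseteq\R^d\text{ Borel}\mid P(A)=Q(A)\}.
\]
By the definition of the push-forward,
\begin{equation}\label{eq:measurable}
f\in\E(P,Q)\iff f^{-1}(B)\in\D\text{ for every Borel set }B\subseteq\R^p.
\end{equation}

\begin{theorem}[convexity criterion for equalizing maps]\label{thm:criterion}
For any $P,Q\in\Prob(\R^d)$, the set $\E(P,Q)$ is convex if and only if $A\cap B\in\D$ for all $A,B\in\D$. In that case it is a vector space.
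\end{theorem}

The point is that the midpoint of two indicators detects the intersection.

\begin{proof}
Suppose that $\E(P,Q)$ is convex, and take $A,B\in\D$ and $z\in\R^p\setminus\{0\}$. The maps $z\mathbf{1}_A$ and $z\mathbf{1}_B$ are equalizing, hence so is their midpoint. It equals $z$ exactly on $A\cap B$, so $A\cap B\in\D$.

Conversely, $\D$ contains $\R^d$ and is closed under complements and countable disjoint unions. If it is also closed under finite intersections, then any countable union can be made disjoint within $\D$, so $\D$ is a $\sigma$-algebra. By \eqref{eq:measurable}, $\E(P,Q)$ is then the vector space of $\D$-measurable maps.
\end{proof}

The result of \cite[Section 3.2]{DDGF} on continuous measures follows, with no need for densities or for a reduction to singular measures.

\begin{corollary}[continuous measures]\label{cor:continuous}
If $\mu:=P-Q$ is nonzero and continuous, then $\E(P,Q)$ is not convex. This applies in particular to distinct continuous $P$ and $Q$.
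\end{corollary}

\begin{proof}
Choose a Borel set $C$ with $c:=\mu(C)\neq0$, so that $\mu(\R^d\setminus C)=-c$. Proposition~\ref{prop:calculus}(i) gives $A\subseteq C$ and $B\subseteq\R^d\setminus C$ with $\mu(A)=c/2=-\mu(B)$. Then $A\cup B$ and $(C\setminus A)\cup B$ belong to $\D$, but their intersection $B$ does not.
\end{proof}

\subsection{Equalizing maps between finitely supported measures}\label{sec:discrete}

Let $x_1,\dots,x_n,y_1,\dots,y_m$ be distinct points of $\R^d$, and consider probability measures
\[
P:=\sum_{i=1}^n\alpha_i\delta_{x_i},\qquad Q:=\sum_{j=1}^m\beta_j\delta_{y_j}
\]
with positive weights.\footnote{Positivity is implicit in \cite{DDGF}, where these points form the supports. It cannot be dropped: listing an extra point of weight zero leaves $\E(P,Q)$ unchanged but violates (i) below.} Write $\alpha(I):=\sum_{i\in I}\alpha_i$ for $I\subseteq[n]$ and $\beta(J):=\sum_{j\in J}\beta_j$ for $J\subseteq[m]$. A pair $(I,J)$ is \emph{balanced}, of \emph{mass} $\gamma$, if $\alpha(I)=\beta(J)=\gamma$. Let $S$ be the set of masses of balanced pairs, that is, the set of common subset sums of the two families of weights.

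\begin{theorem}[characterization of convexity, \cite{DDGF}]\label{thm:discrete}
The convexity of $\E(P,Q)$ is equivalent to the conjunction of the following conditions:
\begin{itemize}
\item[(i)] each $\gamma\in S$ is the mass of exactly one balanced pair $(I_\gamma,J_\gamma)$;
\item[(ii)] $\{I_\gamma\}_{\gamma\in S}$ is a $\sigma$-algebra on $[n]$, and $\{J_\gamma\}_{\gamma\in S}$ is a $\sigma$-algebra on $[m]$;
\item[(iii)] for all $\gamma,\gamma'\in S$, the numbers $\eta,\eta'\in S$ defined by $I_\gamma\cap I_{\gamma'}=I_\eta$ and $J_\gamma\cap J_{\gamma'}=J_{\eta'}$ are equal.
\end{itemize}
\end{theorem}

These three conditions express closure under intersection in coordinates.

\begin{proof}
A Borel set $A$ lies in $\D$ exactly when the pair $(\{i\mid x_i\in A\},\{j\mid y_j\in A\})$ is balanced. Every pair arises from some $A$, since the points are distinct. By Theorem~\ref{thm:criterion}, convexity is thus equivalent to
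\begin{equation}\label{eq:star}
(I,J),\ (I',J')\text{ balanced}\implies(I\cap I',J\cap J')\text{ balanced}.
\end{equation}

Property \eqref{eq:star} implies (i). Indeed, if $(I,J)$ and $(I',J')$ are balanced with the same mass, then $(I',J)$ is balanced, hence so is $(I\cap I',J)$. Therefore $\alpha(I\cap I')=\alpha(I)=\alpha(I')$, and $I=I'$ because the weights are positive. By symmetry, $J=J'$.

Under (i), the balanced pairs are exactly the $(I_\gamma,J_\gamma)$. They include $([n],[m])$ and are closed under complementation. So (ii) says that $(I_\gamma\cap I_{\gamma'},J_\gamma\cap J_{\gamma'})$ always has the form $(I_\eta,J_{\eta'})$, and (iii) says that $\eta=\eta'$. Together they say that this pair is always balanced, which is \eqref{eq:star}.
\end{proof}

\section{Application to machine learning}\label{sec:learning}

As stressed in \cite[Section 4.1]{DDGF}, the zero set of a convex loss $\mathcal{L}:\G\to[0,+\infty]$ is convex, because it is the sublevel set $\{\mathcal{L}\leq0\}$.

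For generative modeling, let $P$ be continuous and let $Q$ be any law other than a Dirac measure. Then $\T(P,Q)$ is nonempty by Proposition~\ref{prop:calculus}(ii), and none of its elements is almost everywhere constant. By Theorem~\ref{thm:transport}, no convex loss vanishes exactly on $\T(P,Q)$, however heavy the tails of $Q$.

For fairness, let $P$ and $Q$ be the input laws of two groups, so that $\E(P,Q)$ is the set of predictors satisfying statistical parity. By Theorem~\ref{thm:criterion}, a convex loss can vanish exactly on this set only if the conjunction of two fair binary decisions is always fair.

\section{Conclusion}

Each constraint is convex in just one situation, for arbitrary probability measures. The transport constraint must have at most one solution up to null sets, and the equalizing constraint must be measurability with respect to a $\sigma$-algebra. Theorems~\ref{thm:transport} and~\ref{thm:criterion} use discontinuous test maps, so they leave open the corresponding questions within classes of continuous or parametric models.

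\appendix

\section{A redundant condition}\label{sec:redundant}

The statement of Theorem~\ref{thm:discrete} can also be shortened. Nothing above depends on this.

\begin{proposition}[two conditions suffice]
In Theorem~\ref{thm:discrete}, conditions (i) and (ii) imply (iii).
\end{proposition}

\begin{proof}
Let $A_1,\dots,A_K$ and $B_1,\dots,B_L$ be the partitions of $[n]$ and $[m]$ generating the two $\sigma$-algebras, ordered so that $a_k:=\alpha(A_k)$ and $b_l:=\beta(B_l)$ are nondecreasing. By (i), taking masses is a bijection from each $\sigma$-algebra onto $S$. Hence $K=L$ and
\[
\prod_{k=1}^K(1+t^{a_k})=\sum_{\gamma\in S}t^\gamma=\prod_{k=1}^K(1+t^{b_k})\qquad\text{for all }t>0.
\]
Comparing the smallest positive exponents gives $a_1=b_1$. Cancelling the common factor and repeating, we get $a_k=b_k$ for every $k$. The pairs $(\bigcup_{k\in H}A_k,\bigcup_{k\in H}B_k)$ with $H\subseteq[K]$ are therefore balanced. They realize every mass in $S$, so by (i) there are no other balanced pairs. This family satisfies \eqref{eq:star}, and (iii) follows.
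\end{proof}

\end{document}
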